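# Full Newton steps for noise constrained Bayesian linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton-type methods find a Tikhonov solution and its discrepancy-principle parameter together, by solving the optimality system of a noise constrained problem. Their convergence theory relies on a line search and on a safeguard that keeps the Lagrange multiplier positive. This paper asks whether either is needed. For Newton's method the answer is no. Started from the prior mean with any nonnegative multiplier, the full-step iteration keeps the multiplier positive and converges. From a zero multiplier it reaches relative accuracy $\varepsilon$ in $O(\log\kappa+\log\log(1/\varepsilon))$ steps, where $\kappa$ bounds the condition number of the regularized problem. The projected Newton method can lose positivity with full steps, but changing one entry of its Jacobian prevents this. The resulting Krylov method has no tuning parameters and needs $O(\min\{\sqrt\kappa\log(\kappa/\varepsilon),\ \Gamma+\log(1/\varepsilon)\})$ iterations, where $\Gamma/2$ is the expected information gain. All constants are absolute. No bounds of this kind hold with the usual line search.

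## 1. Introduction

Consider the model $b=Ax+\epsilon$, with $A\in\mathbb R^{m\times n}$, noise $\epsilon\sim\mathcal N(0,M)$ and prior $x\sim\mathcal N(0,\lambda N)$, where $M$ and $N$ are positive definite. The posterior mode minimizes $\lambda\|Ax-b\|_{M^{-1}}^2+\|x\|_{N^{-1}}^2$. Choosing $\lambda$ by the discrepancy principle amounts to solving

$$
\min_x\ \tfrac12\|x\|_{N^{-1}}^2\quad\text{s.t.}\quad \tfrac12\|Ax-b\|_{M^{-1}}^2\le\tfrac12\delta^2, \tag{1.1}
$$

where $\delta^2=\tau m$ with $\tau$ slightly above one. The desired parameter is the Lagrange multiplier $\lambda^*$ of (1.1).

One approach eliminates $x$ and solves a scalar equation for $\lambda$. The discrepancy is convex and decreasing in $\lambda$, so scalar Newton steps converge monotonically from the left; see [13]. Gauss quadrature makes this approach practical for large problems [7]. Gazzola and Sabaté Landman [5] take one scalar Newton step per Krylov step, on increasing Gauss lower bounds, and prove monotone convergence.

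A second approach applies Newton's method to the optimality system in $(x,\lambda)$. The iterates then leave the Tikhonov path, and the scalar convexity argument no longer applies. Landi [10] enforces convergence by a line search on the norm of the residual. Schenkels and Vanroose [14] restrict the step size for a related system. Cornelis, Schenkels and Vanroose [4] project the Newton system onto a growing Krylov subspace. Li [11] extends this *projected Newton method* (PNT) to general $M$ and $N$, and leaves its convergence rate open. All these methods control the step length, both to obtain convergence and to keep the parameter positive. For quadratic minimization over a sphere, the corresponding step is globalized by subspace minimization [8, 9].

We ask what happens if the steps are never shortened. We know of no earlier global convergence theorem for the undamped iteration, and of no iteration bound with absolute constants for the methods in [4, 10, 11, 14]. Our contributions are as follows.

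- We show that the convex set on which the primal objective is at most the dual function is invariant under full Newton steps. On this set, the ratio of constraint violation to multiplier is multiplied by at most $(1+\sqrt2)/4$ every two steps, whatever the problem.
- We prove that full-step Newton converges from $x_0=0$ for every $\lambda_0\ge0$. The iteration count is logarithmic in $\kappa$, and this order is sharp.
- We obtain a full-step projected method by changing one entry of the PNT Jacobian, and prove global, dimension-independent bounds for it. The use of increasing Gauss relaxations follows [5]. The invariant set is what carries this idea over to simultaneous updates.
- We show that without the change, full-step PNT can produce a nonpositive multiplier from every $\lambda_0\ge0$. We also show that on every problem, rescaling $N$ makes the line-search methods arbitrarily slow, although the solution and $\kappa$ stay the same.

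Section 2 studies one Newton step, and Section 3 derives the projected method. Section 4 proves the convergence results. Section 5 gives the lower bounds and the counterexample, and Section 6 concludes. Arithmetic is exact throughout, and $C$ denotes an absolute constant that may change from line to line.

## 2. Noise constrained minimization and Newton method

### 2.1. Noise constrained minimization

We equip $\mathbb R^n$ and $\mathbb R^m$ with the $N^{-1}$- and $M^{-1}$-inner products. Both are written $\langle\cdot,\cdot\rangle$, with norm $\|\cdot\|$. The adjoint of $A$ is $A^*=NA^\top M^{-1}$. Put $H=A^*A$, $a=A^*b$, $L=\|H\|$, and

$$
\varphi(x)=\tfrac12(\|Ax-b\|^2-\delta^2)=\varphi_0-\langle a,x\rangle+\tfrac12\langle x,Hx\rangle,\qquad q(x)=a-Hx .
$$

We make the same assumption as [11].

**Assumption 1.** $\min\varphi<0<\varphi_0$.

Then (1.1) has a unique solution $x^*$ and a unique multiplier $\lambda^*>0$ [11, Theorem 2.1]. They satisfy $\varphi(x^*)=0$ and $x^*=\lambda^*q^*$, where $q^*=q(x^*)$. Since $q$ vanishes only at minimizers of $\varphi$, we have $q(x)\ne0$ whenever $\varphi(x)\ge0$.

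Our bounds involve

$$
\kappa=1+\lambda^*L,\qquad \Gamma=\log\det(I+\lambda^*H)\ge\log\kappa .
$$

The number $\Gamma/2$ is the mutual information of $x$ and $b$ in the Gaussian model with $\lambda=\lambda^*$. With $\|v\|_*^2=\langle v,(I+\lambda^*H)v\rangle$, we measure the error by

$$
\operatorname{err}(x,\lambda)=\max\left\{\frac{\|x-x^*\|_*}{\|x^*\|},\ \frac{|\lambda-\lambda^*|}{\lambda^*}\right\}.
$$

From $a=(I+\lambda^*H)q^*$ and $\varphi_0=\langle q^*,x^*\rangle+\frac12\|Ax^*\|^2\le\langle a,x^*\rangle$ we get

$$
\|a\|\le\kappa\|q^*\|,\qquad \lambda^*\|q^*\|^2\le\varphi_0\le\lambda^*\|a\|^2. \tag{2.1}
$$

For $\lambda\ge0$, write $(v,w)_\lambda=\langle v,(I+\lambda H)^{-1}w\rangle$, with norm $|\cdot|_\lambda$. The Lagrangian $\mathcal L(x,\lambda)=\frac12\|x\|^2+\lambda\varphi(x)$ has $x$-gradient $g=x-\lambda q(x)$. The dual function $d(\lambda)=\min_x\mathcal L(x,\lambda)$ is concave and satisfies $d(\lambda)\le d(\lambda^*)=\frac12\|x^*\|^2$. Completing the square gives $\mathcal L(x,\lambda)-d(\lambda)=\frac12|g|_\lambda^2$, that is,

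$$
d(\lambda)-\tfrac12\|x\|^2=\lambda\varphi(x)-\tfrac12|g|_\lambda^2. \tag{2.2}
$$

The analysis rests on the convex set

$$
\mathcal W=\{(x,\lambda):\ \lambda\ge0,\ \tfrac12\|x\|^2\le d(\lambda)\},
$$

which contains $(0,0)$ and $(x^*,\lambda^*)$. On this set the discrepancy alone controls the error.

**Lemma 2.1.** *If $(x,\lambda)\in\mathcal W$, then $\|x\|\le\|x^*\|$ and*

$$
\|x-x^*\|_*^2+(\lambda-\lambda^*)^2|q^*|_\lambda^2\le2\lambda^*\varphi(x). \tag{2.3}
$$

*In particular, $\varphi\ge0$ on $\mathcal W$, with equality only at $(x^*,\lambda^*)$.*

*Proof.* The first claim follows from $d(\lambda)\le d(\lambda^*)$. The two terms on the left of (2.3) equal $2(\mathcal L(x,\lambda^*)-d(\lambda^*))$ and $2(\mathcal L(x^*,\lambda)-d(\lambda))$. Since $\mathcal L(x^*,\lambda)=d(\lambda^*)$, their sum is $2\lambda^*\varphi(x)+\|x\|^2-2d(\lambda)$. ∎

### 2.2. Newton method

The optimality system is $F(x,\lambda):=(g,\varphi)=0$. In [11] its first block is multiplied by $N^{-1}$, which does not affect Newton's method. The merit function used there is $h=\frac12(\|g\|^2+\varphi^2)$.

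At a point with $\lambda\ge0$ and $q\ne0$, the Newton equations

$$
(I+\lambda H)\Delta x-\Delta\lambda\,q=-g,\qquad\langle q,\Delta x\rangle=\varphi
$$

have a unique solution. The full step $(x_+,\lambda_+)=(x+\Delta x,\lambda+\Delta\lambda)$ satisfies

$$
\Delta\lambda=\frac{\varphi+(q,g)_\lambda}{|q|_\lambda^2},\qquad
\lambda_+=\frac{\varphi+(q,x)_\lambda}{|q|_\lambda^2},\qquad
(I+\lambda H)x_+=\lambda_+a-\Delta\lambda\,Hx. \tag{2.4}
$$

Because $F$ is quadratic, its new value is (compare [14, Lemma 2.1])

$$
g_+=\Delta\lambda\,H\Delta x,\qquad\varphi_+=\tfrac12\|A\Delta x\|^2. \tag{2.5}
$$

At a point of $\mathcal W$ with $\lambda\varphi>0$, define

$$
\theta=\frac{|g|_\lambda}{\sqrt{2\lambda\varphi}},\qquad r=\frac{\sqrt{2\varphi/\lambda}}{|q|_\lambda}.
$$

By (2.2),

$$
1-\theta^2=\frac{d(\lambda)-\frac12\|x\|^2}{\lambda\varphi}\in[0,1]. \tag{2.6}
$$

**Theorem 2.2.** *Let $\lambda\ge0$ and $q\ne0$.*

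*(a) Suppose $\lambda_+>0$ and $\lambda_+\ge\lambda/2$. Put $\xi=\Delta\lambda/\lambda_+\in[-1,1]$ and $t=\sqrt{1-\xi^2}$. Then*

$$
d(\lambda_+)-\tfrac12\|x_+\|^2\ge t^2\lambda_+\varphi_+ ,
$$

*and hence $(x_+,\lambda_+)\in\mathcal W$.*

*(b) If $(x,\lambda)\in\mathcal W$, then the hypothesis of (a) holds. If also $\lambda\varphi>0$, then $|\xi|\le r^2+2r\theta$ and*

$$
\frac{\varphi_+}{\lambda_+}\le\min\left\{\frac1{2-\theta^2},\ \frac{1+t}2,\ \frac{r^2}2+2\theta^2\right\}\frac{\varphi}{\lambda}. \tag{2.7}
$$

*Proof.* (a) Since $H(I+\lambda_+H)^{-1}H\preceq H/\lambda_+$, (2.5) gives $|g_+|_{\lambda_+}^2\le2\xi^2\lambda_+\varphi_+$. Now apply (2.2).

(b) If $\lambda=0$, then $x=0$ and $\lambda_+=\varphi_0/\|a\|^2>0$. If $\varphi=0$, the point is the solution and the step is zero. So let $\lambda\varphi>0$.

Write $(q,g)_\lambda=\zeta|q|_\lambda|g|_\lambda$ with $|\zeta|\le1$, and put $\chi=\theta\zeta$ and $\omega=\lambda_+/\lambda$. By (2.4),

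$$
\omega=1+\tfrac12r^2+r\chi,\qquad 2\omega-1=(r+\chi)^2+1-\chi^2\ge0.
$$

This proves $\lambda_+\ge\lambda/2$, and also $|\xi|=|\omega-1|/\omega\le r^2+2r\theta$.

Split $\Delta\lambda\,q-g$ into its components parallel and orthogonal to $q$ in the inner product $(\cdot,\cdot)_\lambda$. This gives

$$
2\lambda\varphi_+\le\langle\Delta x,(I+\lambda H)\Delta x\rangle=|\Delta\lambda\,q-g|_\lambda^2=2\lambda\varphi\,Q,\qquad Q:=\tfrac14r^2+\theta^2-\chi^2 .
$$

It remains to bound $Q/\omega$. The first bound in (2.7) follows from the identity

$$
\omega-(2-\theta^2)Q=(\tfrac12\theta r+\zeta)^2+(1-\theta^2)^2(1-\zeta^2).
$$

For the second, note that $\omega t=\sqrt{2\omega-1}$ is the length of the vector $(r+\chi,\sqrt{1-\chi^2})$. Taking the inner product with the unit vector $(-\chi,\sqrt{1-\chi^2})$ gives $\omega t\ge1-2\chi^2-r\chi$. Hence $\omega(1+t)/2\ge\frac14r^2+1-\chi^2\ge Q$. The third bound follows from $\omega\ge\frac12$. ∎

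Each of the first two factors in (2.7) can be close to one, but they compensate each other over two steps. By (a), the new point has $\theta_+\le|\xi|$, so the next step has a factor of at most $1/(1+t^2)$. Two consecutive steps therefore multiply $\varphi/\lambda$ by at most

$$
\rho:=\max_{0\le t\le1}\frac{1+t}{2(1+t^2)}=\frac{1+\sqrt2}4<e^{-1/2}. \tag{2.8}
$$

To deduce convergence from this, we need bounds on the multiplier.

**Lemma 2.3.** *(a) For every $\lambda\ge0$ and every $x$ with $q\neq0$,*

$$
\lambda_+\le\lambda^*+\frac{L(\lambda-\lambda^*)^2}{2(1+\lambda L)} .
$$

*In particular, $\lambda_+\le\frac12(\lambda+\lambda^{*2}/\lambda)$ if $\lambda>0$.*

*(b) If $(x,\lambda)\in\mathcal W$, then $\lambda^*/(16\kappa^2)\le\lambda_+\le\max\{\lambda,3\lambda^*\}$.*

*Proof.* (a) Put $p=x-x^*$. Then $\varphi=-\langle q,p\rangle-\frac12\|Ap\|^2$ and $x-\lambda^*q=(I+\lambda^*H)p$. So (2.4) yields

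$$
(\lambda_+-\lambda^*)|q|_\lambda^2=(\lambda^*-\lambda)(q,Hp)_\lambda-\tfrac12\|Ap\|^2 .
$$

Apply the Cauchy–Schwarz inequality and $|Hp|_\lambda^2\le L\|Ap\|^2/(1+\lambda L)$, and maximize over $\|Ap\|$.

(b) By (a), $\lambda_+\le\lambda$ if $\lambda\ge\lambda^*$, and $\lambda_+\le3\lambda^*$ if $(\sqrt2-1)^2\le\lambda/\lambda^*\le1$. For smaller $\lambda$, (2.3) gives

$$
\varphi\le-\langle q,p\rangle\le|q|_\lambda\|p\|_*\le|q|_\lambda\sqrt{2\lambda^*\varphi},
$$

so $\varphi\le2\lambda^*|q|_\lambda^2$. Since $|g|_\lambda^2\le2\lambda\varphi$, we obtain $\lambda_+\le\lambda+2\lambda^*+2\sqrt{\lambda\lambda^*}\le3\lambda^*$.

If $\lambda\ge\lambda^*/(8\kappa^2)$, the lower bound follows from $\lambda_+\ge\lambda/2$. Otherwise $\lambda\le\varphi_0/(8\|a\|^2)$ by (2.1). Then $\|x\|^2\le2d(\lambda)\le2\lambda\varphi_0$ implies $\varphi\ge\varphi_0-\|a\|\|x\|\ge\varphi_0/2$. Also $|q|_\lambda\le\|a\|+L\|x^*\|\le2\kappa\|q^*\|$. Therefore

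$$
\lambda_+\ge\lambda+\frac{\varphi}{|q|_\lambda^2}-\frac{\sqrt{2\lambda\varphi}}{|q|_\lambda}\ge\frac{\varphi}{2|q|_\lambda^2}\ge\frac{\lambda^*}{16\kappa^2}.\qquad∎
$$

## 3. Projected Newton method with full steps

At iteration $k$, PNT computes the Newton direction for (1.1) restricted to the Krylov subspace $\mathcal V_k=\mathcal K_k(H,a)$. The dual functions of these restrictions decrease with $k$, so their invariant sets shrink. We use relaxations of (1.1) instead, whose invariant sets grow.

### 3.1. Derivation of the method

**Step 1: Construct Krylov subspaces.** The generalized Golub–Kahan process [2, 11] is

$$
\beta_1u_1=b,\qquad\alpha_iv_i=A^*u_i-\beta_iv_{i-1},\qquad\beta_{i+1}u_{i+1}=Av_i-\alpha_iu_i,
$$

with $v_0=0$. It can be run without applying $N^{-1}$. Let $k_t$ be the last index before breakdown, so that $\alpha_i\beta_i>0$ for $i\le k_t$.

For $k\le k_t$, the matrices $U_k=(u_1,\dots,u_k)$ and $V_k=(v_1,\dots,v_k)$ hold orthonormal bases of $\mathcal U_k=\mathcal K_k(AA^*,b)$ and $\mathcal V_k$. Let $B_k$ be the $(k+1)\times k$ lower bidiagonal matrix with diagonal $\alpha_1,\dots,\alpha_k$ and subdiagonal $\beta_2,\dots,\beta_{k+1}$. Let $R_k$ be $B_k$ without its last row. For $k>k_t$, put $V_k=V_{k_t}$ and $R_k=B_{k_t}$.

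**Step 2: Relax the constraint.** Let $\Pi_k$ be the orthogonal projector onto $\mathcal U_k$. Let $(\mathrm P_k)$ be problem (1.1) with $A$ replaced by $\Pi_kA$. We denote its constraint function, dual function and invariant set by $\varphi^{(k)}$, $d^{(k)}$ and $\mathcal W^{(k)}$.

**Step 3: Take one full Newton step for $(\mathrm P_k)$.** In the coordinates $x_k=V_ky_k$, this gives the following method.

> **Algorithm 1 (full-step projected Newton method).** Set $\lambda_0=0$, and let $y_0$ be the empty vector. For $k=1,2,\dots$:
>
> 1. If $k\le k_t$, extend the bidiagonalization and put $\bar y=(y_{k-1}^\top,0)^\top$. Otherwise put $\bar y=y_{k-1}$.
> 2. With $f=R_k\bar y-\beta_1e_1$, solve
> $$
> \begin{pmatrix}I+\lambda_{k-1}R_k^\top R_k&R_k^\top f\\ f^\top R_k&0\end{pmatrix}
> \begin{pmatrix}\Delta y\\ \Delta\lambda\end{pmatrix}
> =-\begin{pmatrix}\bar y+\lambda_{k-1}R_k^\top f\\ \frac12(\|f\|_2^2-\delta^2)\end{pmatrix}.
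> $$
> 3. Set $y_k=\bar y+\Delta y$ and $\lambda_k=\lambda_{k-1}+\Delta\lambda$.

PNT solves the same system with $B_k$ in place of $R_k$. For $k\le k_t$ the last entry of $\bar y$ is zero, so the two systems differ only in the $(k,k)$ entry of the matrix. This entry is $1+\lambda_{k-1}\alpha_k^2$ here and $1+\lambda_{k-1}(\alpha_k^2+\beta_{k+1}^2)$ in PNT. An iteration costs one bidiagonalization step and $O(k)$ further operations.

**Lemma 3.1.** *Each $(\mathrm P_k)$ satisfies Assumption 1, its multiplier is at most $\lambda^*$, and*

$$
d^{(k)}\le d^{(k+1)}\le d,\qquad\mathcal W^{(k)}\subseteq\mathcal W^{(k+1)}\subseteq\mathcal W .
$$

*Iteration $k$ of Algorithm 1 is the Newton step for $(\mathrm P_k)$. Moreover,*

$$
\varphi^{(k+1)}(x_k)=\varphi(x_k)=\varphi^{(k)}(x_k)+\tfrac12\beta_{k+1}^2(e_k^\top y_k)^2, \tag{3.1}
$$

*where the last term is absent for $k>k_t$.*

**Theorem 3.2.** *Algorithm 1 is well defined. For every $k\ge1$,*

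$$
(x_k,\lambda_k)\in\mathcal W^{(k)}\subseteq\mathcal W,\qquad\lambda_k>0,\qquad\lambda_{k-1}/2\le\lambda_k\le3\lambda^* .
$$

### 3.2. Proofs

**Proof of Lemma 3.1.** Since $\Pi_kb=b$, we have $\varphi^{(k)}(x)=\varphi_0-\langle a,x\rangle+\frac12\|\Pi_kAx\|^2$. Hence $\varphi^{(k)}\le\varphi^{(k+1)}\le\varphi$. This gives Assumption 1, the ordering of the dual functions, and the inclusions.

The squared residual of the Tikhonov solution of $(\mathrm P_k)$ is $\|(I+\lambda\Pi_kAA^*\Pi_k)^{-1}b\|^2$. If $\mathcal U_k$ is invariant under $AA^*$, this equals $\langle b,(I+\lambda AA^*)^{-2}b\rangle$, the squared residual for (1.1). Otherwise it is the $k$-point Gauss rule for that quadratic form. The Gauss rule is a lower bound when the $2k$-th derivative of the integrand is nonnegative [6, Chapter 6], as it is for $s\mapsto(1+\lambda s)^{-2}$. Both residuals decrease strictly in $\lambda$, so the relaxed one reaches $\delta^2$ no later than $\lambda^*$.

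The recurrences show that $A^*\Pi_kA$ has range in $\mathcal V_k$, where it is represented by $R_k^\top R_k$. Also $a=\alpha_1\beta_1v_1$. By (2.4), the Newton step for $(\mathrm P_k)$ from a point of $\mathcal V_k$ stays in $\mathcal V_k$, and its coordinates solve the system in Algorithm 1.

Finally, $A\mathcal V_k\subseteq\mathcal U_{k+1}$. The vector $(I-\Pi_k)Ax_k$ equals $\beta_{k+1}(e_k^\top y_k)u_{k+1}$ for $k\le k_t$ and vanishes for $k>k_t$. This proves (3.1). ∎

**Proof of Theorem 3.2.** We have $(0,0)\in\mathcal W^{(1)}$. Suppose $(x_{k-1},\lambda_{k-1})\in\mathcal W^{(k)}$ and $\lambda_{k-1}\le3\lambda^*$. Apply Section 2 to $(\mathrm P_k)$. Lemma 2.1 shows that the step is defined, and Theorem 2.2 and Lemma 2.3(b) give the assertions at index $k$. Since $\mathcal W^{(k)}\subseteq\mathcal W^{(k+1)}$, the induction continues. ∎

## 4. Convergence analysis

This section proves the two main results. Write $\log^+s=\log\max\{1,s\}$.

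**Theorem 4.1.** *Suppose that $x_0=0$ and $\lambda_0\ge0$, or that $(x_0,\lambda_0)\in\mathcal W$. Then Newton's method with full steps is well defined, has $\lambda_k>0$ for all $k\ge1$, and converges to $(x^*,\lambda^*)$. For $0<\varepsilon\le\frac12$, we have $\operatorname{err}(x_k,\lambda_k)\le\varepsilon$ whenever*

$$
k\ge C\left(1+\log\kappa+\log^+\frac{\lambda_0}{\lambda^*}\right)+\log_2\log_2\frac1\varepsilon .
$$

**Theorem 4.2.** *For every $k\ge1$, the iterates of Algorithm 1 satisfy*

$$
\operatorname{err}(x_k,\lambda_k)\le C\min\left\{\kappa^3e^{-k/(8\sqrt\kappa)},\ e^{8\Gamma-k/8}\right\}.
$$

The second bound captures the fast convergence seen on ill-posed problems. For example, if the eigenvalues of $H/L$ decay at a fixed geometric rate, then $\Gamma=O(1+\log^2\kappa)$.

If an iterate in $\mathcal W$ has $\varphi(x_k)=0$, it is the solution and the iteration stays there. We exclude this case and work with

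$$
\Psi_k=\frac{\varphi(x_k)}{\lambda_k\|q^*\|^2}.
$$

If $(x_k,\lambda_k)\in\mathcal W$ and $0<\lambda_k\le3\lambda^*$, then $1+\lambda_kL\le3\kappa$, and (2.3) gives

$$
\|x_k-x^*\|_*^2\le6\Psi_k\|x^*\|^2,\qquad\operatorname{err}(x_k,\lambda_k)^2\le18\kappa\Psi_k. \tag{4.1}
$$

The first lemma handles an initial multiplier that is too large for $\mathcal W$.

**Lemma 4.3.** *Start Newton's method from $x_0=0$ and $\lambda_0>0$. There is an index $k_0\le C(1+\log\kappa+\log^+(\lambda_0/\lambda^*))$ such that $\lambda_1,\dots,\lambda_{k_0}>0$, $(x_{k_0},\lambda_{k_0})\in\mathcal W$, and $\lambda_{k_0}\le\max\{\lambda_0,\kappa\lambda^*\}$.*

*Proof.* Let $k_0\le\infty$ be the first index with $\lambda_{k_0}\ge\lambda_{k_0-1}/2$. We have $\lambda_1=\varphi_0/|a|_{\lambda_0}^2>0$. By (2.4), $x_k=f_k(H)a$, where $f_0=0$ and

$$
f_k(s)=\frac{\lambda_k+(\lambda_{k-1}-\lambda_k)\,sf_{k-1}(s)}{1+\lambda_{k-1}s},\qquad s\ge0 .
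$$

Let $1\le k<k_0$, and suppose inductively that $\lambda_k>0$ and $0\le sf_{k-1}(s)\le1$. Then $0<f_k(s)\le\lambda_{k-1}/(1+\lambda_{k-1}s)$, so $0\le sf_k(s)<1$. Since $q(x_k)=(I-Hf_k(H))a$, it follows that

$$
(q(x_k),x_k)_{\lambda_k}>0,\qquad\|q(x_k)\|\le\|a\|,\qquad\langle a,x_k\rangle\le\lambda_{k-1}\|a\|^2 .
$$

By (2.4), (2.5) and (2.1),

$$
\lambda_{k+1}>\varphi(x_k)/\|a\|^2\ge\max\{0,\ \lambda^*/\kappa^2-\lambda_{k-1}\}.
$$

This completes the induction. If also $k+1<k_0$, it gives $\lambda^*/\kappa^2<2\lambda_{k-1}\le2^{2-k}\lambda_0$, which bounds $k_0$ as claimed.

Theorem 2.2(a) puts the iterate of index $k_0$ in $\mathcal W$. Since $\lambda_{k_0-1}\le\lambda_0$, the bound on $\lambda_{k_0}$ follows from Lemma 2.3(a). ∎

The remaining lemmas concern Algorithm 1. Following (3.1), split $\Psi_k=\widetilde\Psi_k+J_k$, where

$$
\widetilde\Psi_k=\frac{\varphi^{(k)}(x_k)}{\lambda_k\|q^*\|^2}\ge0,\qquad J_k=\frac{\beta_{k+1}^2(e_k^\top y_k)^2}{2\lambda_k\|q^*\|^2},
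$$

and $J_k=0$ for $k>k_t$.

**Lemma 4.4.** *We have $\Psi_1\le\kappa^3/2$, $\Psi_2\le\Psi_1+J_2$, and*

$$
\Psi_{k+1}\le\rho\Psi_{k-1}+J_k+J_{k+1}\qquad(k\ge2).
$$

*Proof.* The first step gives $\lambda_1=\varphi_0/\|a\|^2\le\lambda^*$, $x_1=\lambda_1a$ and $\varphi(x_1)=\frac12\lambda_1^2\|Aa\|^2$. So $\Psi_1\le\kappa^3/2$ by (2.1). Applying (2.7) to $(\mathrm P_2)$ gives $\widetilde\Psi_2\le\Psi_1$.

Let $k\ge2$, and let $t$ be the quantity of Theorem 2.2 for step $k$. By (2.7) and (3.1), $\widetilde\Psi_k\le\frac12(1+t)\Psi_{k-1}$. Let $\theta$ be evaluated at $(x_k,\lambda_k)$ for the problem $(\mathrm P_{k+1})$. Since $d^{(k+1)}\ge d^{(k)}$, Theorem 2.2(a) and (2.6) give $1-\theta^2\ge t^2\widetilde\Psi_k/\Psi_k$. By (2.7) and the Cauchy–Schwarz inequality,

$$
\widetilde\Psi_{k+1}\le\frac{(\widetilde\Psi_k+J_k)^2}{(1+t^2)\widetilde\Psi_k+J_k}\le\frac{\widetilde\Psi_k}{1+t^2}+J_k\le\rho\Psi_{k-1}+J_k.\qquad∎
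$$

To bound $J_k$ we conjugate by an exponential weight, as in the argument of Combes and Thomas [3]. One weight works for all iterations at once. For $j<k_t$, put $o_j=\alpha_{j+1}\beta_{j+1}$ and define $\sigma_j>0$ by

$$
\cosh\sigma_j=1+\frac1{12\lambda^*o_j}.
$$

Let $\Sigma_k=\sigma_1+\dots+\sigma_{k-1}$, with $\Sigma_1=0$.

**Lemma 4.5.** *For $k\le k_t$, $J_k\le6\kappa^3k^2e^{-2\Sigma_k}$.*

*Proof.* Fix $k$. For $j\le k$, pad $T_j=R_j^\top R_j$ and $w_j=y_j/\lambda_j$ with zeros to size $k$. By (2.4), $w_1=\|a\|e_1$ and

$$
w_j=\|a\|(I-G_j)e_1-\xi_jG_jw_{j-1},\qquad G_j=\lambda_{j-1}T_j(I+\lambda_{j-1}T_j)^{-1}.
$$

Here $\xi_j=1-\lambda_{j-1}/\lambda_j$ lies in $[-1,1]$ by Theorem 3.2.

Let $D=\operatorname{diag}(e^{\Sigma_1},\dots,e^{\Sigma_k})$. The matrix $T_j$ is positive semidefinite and tridiagonal, with nonzero off-diagonal entries $o_1,\dots,o_{j-1}$. Hence the symmetric part of $DT_jD^{-1}$ equals $T_j$ plus a tridiagonal matrix with zero diagonal, whose off-diagonal entries are $1/(12\lambda^*)$ or zero. That matrix has norm at most $1/(6\lambda^*)$.

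Since $\lambda_{j-1}\le3\lambda^*$, the matrix $X=\lambda_{j-1}DT_jD^{-1}$ satisfies $v^\top Xv\ge-\frac12\|v\|_2^2$ for all $v$. Equivalently, $\|Xv\|_2\le\|(I+X)v\|_2$, so $\|DG_jD^{-1}\|_2\le1$. As $De_1=e_1$, we obtain

$$
\|Dw_j\|_2\le2\|a\|+\|Dw_{j-1}\|_2 .
$$

Therefore $|e_k^\top y_k|\le2k\lambda_k\|a\|e^{-\Sigma_k}$. The claim follows from $\beta_{k+1}^2\le L$, $\lambda_k\le3\lambda^*$ and (2.1). ∎

**Lemma 4.6.** *For $k\le k_t$, $\Sigma_k\ge\max\{(k-1)/(2\sqrt\kappa),\ k-1-6\Gamma\}$.*

*Proof.* We have $o_j=\langle v_{j+1},(H-\frac L2I)v_j\rangle\le L/2$, so $\cosh\sigma_j-1\ge1/(6\kappa)$. Since $\cosh s-1\le\frac23s^2$ on $[0,\frac12]$, this gives $\sigma_j\ge1/(2\sqrt\kappa)$.

Next put $z_j=6\lambda^*o_j$. From $e^{\sigma_j}\ge2\cosh\sigma_j-1=1+1/z_j$ we get

$$
\sigma_j\ge\frac1{1+z_j}\ge1-\log(1+z_j).
$$

The matrix $(\langle v_{i+1},Hv_j\rangle)_{i,j<k}$ is triangular, with eigenvalues $o_1,\dots,o_{k-1}$. Its singular values are bounded termwise by those of $H$. Weyl's majorant theorem [1, Theorem II.3.6] states that $\sum\psi(|\mu_i|)\le\sum\psi(s_i)$ for the eigenvalues $\mu_i$ and singular values $s_i$ of a square matrix, provided $s\mapsto\psi(e^s)$ is convex and increasing. With $\psi(s)=\log(1+6\lambda^*s)$, it gives

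$$
\sum_{j<k}\log(1+z_j)\le\log\det(I+6\lambda^*H)\le6\Gamma.\qquad∎
$$

**Proof of Theorem 4.1.** By Lemma 4.3, we may begin at a point of $\mathcal W$ whose multiplier is at most $\max\{\lambda_0,\kappa\lambda^*\}$. By Theorem 2.2, all later iterates lie in $\mathcal W$ and have positive multipliers.

While $\lambda_k>3\lambda^*$, Lemma 2.3(a) gives $\lambda_{k+1}\le\frac59\lambda_k$. By Lemma 2.3(b), after $C(1+\log\kappa+\log^+(\lambda_0/\lambda^*))$ steps we therefore have

$$
\lambda^*/(16\kappa^2)\le\lambda_k\le3\lambda^*,
$$

and this persists. Since $\|x_k-x^*\|\le2\|x^*\|$,

$$
\varphi(x_k)\le2\|q^*\|\|x^*\|+2L\|x^*\|^2=2\kappa\lambda^*\|q^*\|^2 .
$$

Hence $\Psi_k\le32\kappa^3$. By (2.8), after $C(1+\log\kappa)$ further steps the nonincreasing quantity $\bar r_k=(24\kappa^2\Psi_k)^{1/2}$ is at most $1/18$.

From then on, (4.1) gives $\|q(x_k)-q^*\|\le\kappa\sqrt{6\Psi_k}\,\|q^*\|\le\frac12\|q^*\|$. Thus $|q(x_k)|_{\lambda_k}^2\ge\|q^*\|^2/(12\kappa)$, and so $r_k\le\bar r_k$. Put $\nu_k=\max\{\bar r_k,\theta_k\}$. Theorem 2.2 yields

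$$
\theta_{k+1}\le\bar r_k^2+2\bar r_k\theta_k,\qquad\bar r_{k+1}^2\le\tfrac52\nu_k^2\,\bar r_k^2 .
$$

After one more step we have $\nu_k\le1/6$, and thereafter $3\nu_{k+1}\le(3\nu_k)^2$. Finally, $\operatorname{err}(x_k,\lambda_k)\le\nu_k$ by (4.1). ∎

**Proof of Theorem 4.2.** Since $\rho<e^{-1/2}$, Lemma 4.4 gives

$$
\Psi_k\le C\Big(\kappa^3e^{-k/4}+\sum_{j=2}^ke^{-(k-j)/4}J_j\Big).
$$

Insert Lemma 4.5 and the first bound of Lemma 4.6, and use $e^{-1/4}\le e^{-1/(4\sqrt\kappa)}$. Then

$$
\Psi_k\le C\kappa^3e^{-k/(4\sqrt\kappa)}\sum_{j\ge1}j^2e^{-3j/(4\sqrt\kappa)}\le C\kappa^{9/2}e^{-k/(4\sqrt\kappa)} .
$$

The second bound of Lemma 4.6 gives $\Psi_k\le C\kappa^3e^{12\Gamma-k/4}$ in the same way. The theorem now follows from Theorem 3.2, (4.1) and $\kappa\le e^\Gamma$. ∎

*Remark.* The proof of Theorem 4.1 uses only $H\succeq0$, $a$, $\varphi_0$ and Assumption 1. It therefore applies to the minimization of any strictly convex quadratic under one strictly feasible convex quadratic constraint. The starting point is the unconstrained minimizer, assumed infeasible.

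## 5. Lower bounds and a counterexample

### 5.1. Dependence on the condition number

The term $\log\kappa$ in Theorem 4.1 is necessary. For the residual $s=b-Ax$, the Newton equations give $\langle s,s_+\rangle=\frac12(\|s\|^2+\delta^2)$, so $\|s_+\|\ge\|s\|/2$. Take $A=M=N=1$ and $b>\delta$, for which $\kappa=b/\delta$. An error of at most $\frac12$ forces $|s_k|\le\delta+b/(2\sqrt\kappa)\le2b/\sqrt\kappa$. From $x_0=0$, this takes at least $\frac12\log_2\kappa-1$ steps.

Theorem 4.2 gives $O(\sqrt\kappa\log(1/\varepsilon))$ iterations when $\varepsilon\le1/(2\kappa)$. Every system $(I+H)x=a$ with $H\succ0$ and $a\ne0$ arises from an instance of (1.1) with $\lambda^*=1$. For large $\kappa$ and large dimension, this order therefore matches the classical lower bound for iterates in $\mathcal K_k(H,a)$ [12].

### 5.2. Cost of the line search

Replacing $N$ by $\sigma^2N$ leaves $x^*$, $\kappa$ and $\Gamma$ unchanged and divides $\lambda^*$ by $\sigma^2$. Our bounds thus hold uniformly as $\sigma\to0$. The line-search methods behave differently.

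**Proposition 5.1.** *Fix a problem, $\lambda_0\ge0$ and $k\ge1$, and replace $N$ by $\sigma^2N$. Run Newton's method or PNT from $(0,\lambda_0)$, with any step lengths in $(0,1]$ that keep the multiplier nonnegative and $h$ nonincreasing. Then $x_k\to0$ as $\sigma\to0$.*

*Proof.* We use the notation of the problem with $\sigma=1$ and put $\hat\lambda=\sigma^2\lambda$. In the variables $(x,\hat\lambda)$ the Newton equations do not depend on $\sigma$, and $2h=\sigma^{-2}\|g\|^2+\varphi^2$. Initially $2h=\sigma^2\lambda_0^2\|a\|^2+\varphi_0^2$, so $\|g_j\|=O(\sigma)$ for every $j$.

Suppose $(x_{j-1},\hat\lambda_{j-1})\to(0,0)$, which holds for $j=1$. By continuity, the direction $(\Delta x,\Delta\hat\lambda)$ tends to $(\bar\lambda a,\bar\lambda)$, where $\bar\lambda=\varphi_0/\|a\|^2$. Since $a\in\mathcal V_j$, a step of length $\gamma_j$ of either method gives

$$
\langle a,g_j\rangle=(1-\gamma_j)\langle a,g_{j-1}\rangle+\gamma_j^2\,\Delta\hat\lambda\,\langle a,H\Delta x\rangle .
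$$

The coefficient of $\gamma_j^2$ tends to $\bar\lambda^2\|Aa\|^2>0$. Hence $\gamma_j\to0$ and $(x_j,\hat\lambda_j)\to(0,0)$. ∎

### 5.3. Full steps with the original projected Jacobian

**Proposition 5.2.** *Let $M=N=I$ and*

$$
A=\begin{pmatrix}1&-1&0\\0&\eta^{-2}&-2\eta^{-2}\\0&0&1\end{pmatrix},\qquad b=\begin{pmatrix}1\\\eta^2\\2\end{pmatrix},\qquad\delta^2=3+2\eta+\eta^4 .
$$

*If $\eta>0$ is small enough, then for every $\lambda_0\ge0$, PNT with full steps from $(0,\lambda_0)$ produces $\lambda_k\le0$ for some $k\ge1$.*

*Proof.* Assumption 1 holds, with $\varphi_0=1-\eta$. Suppose $\lambda_k>0$ for all $k\ge1$. All estimates below are uniform in $\lambda_0$, and we write $\varphi_k=\varphi(x_k)$.

Since $a=e_1$, the space $\mathcal V_k$ is spanned by the first $\min\{k,3\}$ coordinate vectors. Let $P_k$ be the orthogonal projector onto it. For step $k\ge2$, taken from $(x,\lambda)$, put $z=Ax$, $s=b-z$ and $S=(I+\lambda AP_kA^\top)^{-1}$. Applying (2.4) and (2.5) to $AP_k$ gives

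$$
\omega:=\frac{\lambda_+}\lambda=\frac{\varphi+s^\top Sz}{s^\top(I-S)s},\qquad s_+=s-\omega(I-S)s+Sz,\qquad\varphi_+=\tfrac12\|s_+-s\|^2 . \tag{5.1}
$$

*The first two steps.* Step 1 gives $\lambda_1=(1-\eta)(1+\lambda_0)\ge\frac12$, $s_1=(\eta,\eta^2,2)^\top$ and $\varphi_1=\frac12(1-\eta)^2$. In step 2, the third row and column of $I-S$ vanish. Inverting the leading $2\times2$ block gives

$$
I-S=\operatorname{diag}\big(\lambda_1/(1+\lambda_1),\,1,\,0\big)+O(\eta^2).
$$

As $\eta\to0$, (5.1) yields

$$
\lambda_2=(1+o(1))\frac{1+\lambda_1}{2\eta^2},\qquad s_2=-\frac{e_1+o(1)}{2\eta},\qquad\varphi_2\le\lambda_2 . \tag{5.2}
$$

*Later steps.* Now $P_k=I$. Since $A^{-1}$ is bounded as $\eta\to0$, we have $\|S\|\le C/(1+\lambda)$. The positive definite matrix $I+\lambda AA^\top$ has nonpositive off-diagonal entries, so $S$ is entrywise nonnegative. Thus $e_1^\top Sb\ge S_{11}\ge1/(1+2\lambda)$. Consequently there is a fixed open cone $\mathcal C$ around $-e_1$ on which

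$$
s^\top Sz\le s^\top Sb\le-\frac{\|s\|}{4(1+\lambda)} .
$$

For $s\in\mathcal C$, the positivity of $\lambda_+$ then forces

$$
\varphi>\frac{\|s\|}{4(1+\lambda)}. \tag{5.3}
$$

Let $\Lambda$ be a large absolute constant, and consider a step with $s\in\mathcal C$ and $\lambda\ge\Lambda$. Since $\|s\|\ge\delta\ge1$, we have $\|Sz\|\le C\|s\|/\lambda$. By (5.3) and $\|s\|^2=2\varphi+\delta^2$, we also have $\|Sz\|^2\le C\varphi/\lambda$. So (5.1) gives

$$
\frac{\varphi}{\|s\|^2}-\frac C\lambda\le\omega\le\Big(1+\frac C\lambda\Big)\frac{\varphi}{\|s\|^2}\le\frac23,\qquad
\varphi_+\le\tfrac12(\omega\|s\|+\|Sz\|)^2\le\frac\varphi3 . \tag{5.4}
$$

Moreover, $s_+=(1-\omega)s+O(\|s\|/\lambda)$, so the direction of $s$ changes by at most $C/\lambda$. The multipliers decrease geometrically, so these changes sum to at most $C/\Lambda$. By (5.2), for small $\eta$ there is therefore a first index $j\ge3$ with $\lambda_j<\Lambda$, and $s_2,\dots,s_j\in\mathcal C$.

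By (5.3), $\varphi_j\ge c:=1/(4(1+\Lambda))$. Hence $\varphi_i\ge c\,3^{j-i}$ for $2\le i\le j$. The lower bound on $\omega$ in (5.4) gives, with a fixed $C$,

$$
\lambda_i+2C\le(\lambda_{i+1}+2C)(2+\delta^2/\varphi_i),\qquad2\le i<j .
$$

Since $\sum_i1/\varphi_i\le1/c$, this implies $\lambda_2\le C'2^j$ for an absolute constant $C'$. Now $c\,3^{j-2}\le\varphi_2\le\lambda_2\le C'2^j$ bounds $j$, and hence $\lambda_2$, independently of $\eta$ and $\lambda_0$. This contradicts (5.2) for small $\eta$. ∎

## 6. Conclusion

For the noise constrained problem (1.1), Newton's method started from the prior mean needs neither a line search nor a positivity safeguard. Full steps preserve the inequality $\frac12\|x\|^2\le d(\lambda)$, and under this inequality the ratio $\varphi/\lambda$ contracts at a universal rate. Restriction to a growing Krylov subspace can destroy this structure. Relaxing the constraint preserves it, and requires changing only one entry of the projected Jacobian. Both full-step methods satisfy global iteration bounds that fail for their line-search counterparts.

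The constants have not been optimized, and we have not studied rounding errors or run numerical experiments. The proofs use the fact that the regularizer is quadratic. It remains open whether full steps also suffice for the more general regularizers treated in [10].
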